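# The Cost of Idealized Splitting for Convex Designs with Extreme Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** A design $\theta$, chosen in a compact convex subset of $\mathbb R^d$, fails on a random input $X$ when $\Phi(\theta,X)>0$. We assume that $\Phi$ is continuous and convex in $\theta$, that each score $\Phi(\theta,X)$ has a continuous law, and that some design never fails. We seek a design with failure probability at most $p=e^{-\ell}$. As in idealized multilevel splitting, the cost is the number of exact conditional draws of $X$. If each conditioning event is a level set of a single design, the optimal worst-case cost is $\exp\big((1+o(1))\sqrt{\ell\log(d^2/\ell)}\big)$ when $\log d\ll\ell\ll d^2$, and $\exp\big((1+o(1))\,d\log(\ell/d^2)\big)$ when $1\ll d^2\ll\ell$. Hence no such method is polynomial in $d$ and $\ell$. If unions and intersections of level sets are allowed, polynomially many draws suffice with high probability. They even simulate exactly the solution of a scenario program with exponentially many constraints. The failure probability of that solution is bounded by a variable whose negative logarithm has a known Gamma law.

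**Keywords** Rare event · Multilevel splitting · Chance constraint · Scenario approach · Oracle complexity

## 1 Introduction

Consider a manufacturer who must deliver a watermark detector with a false alarm probability below $10^{-12}$. If only the threshold can be adjusted, the task is to find an extreme quantile. A detector may also combine several statistics with adjustable weights. The inputs that cause false alarms then change with the weights, and the manufacturer faces an optimization problem under a rare-event constraint.

Formally, let $X$ have law $\mu$, let $\theta\in\mathbb R^d$ be the design, and put $V(\theta)=\mathbb P(\Phi(\theta,X)>0)$. We want a cheap design with $V(\theta)\le p$, and we write $\ell=\log(1/p)$. The analogue of crude Monte Carlo is the scenario approach of Calafiore and Campi [3], which returns the cheapest design that succeeds on an i.i.d. sample. For convex problems its guarantees hold for every $\mu$, and Campi and Garatti [4] found their exact form. The sample size is of order $d/p$, which is out of reach here.

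For a single threshold, multilevel splitting [2, 5] removes this obstacle. Guyader, Hengartner and Matzner-Løber [10] analyzed the last particle algorithm under the idealization that $X$ can be drawn exactly given that its score exceeds a level. They showed that the levels, suitably transformed, form a Poisson process. The cost is therefore proportional to $\ell$, and the law of the error is known exactly, for every continuous score distribution.

This paper asks what remains of these two properties with $d$ parameters. Earlier work reduces the scenario sample size under assumptions on the tails of $\mu$ and the form of $\Phi$; see Nemirovski and Shapiro [14] and Choi et al. [7]. In learning theory, a conditional draw is called a random counterexample. Angluin and Dohrn [1] treat finite classes with a known distribution. For an unknown distribution, Głuch and Urbanke [9] need a number of counterexamples that is linear in the VC dimension and polynomial in $\ell$. Their queries are built from majority votes and lie outside the class. In linear programming, Milatz [13] proves a lower bound of order $\log^d n$, with $n$ constraints and $d$ fixed, for one particular rule that pivots on random violated constraints. We know of no earlier determination of the optimal cost over all algorithms.

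The answer depends on the events on which one may condition. With level sets of one design at a time, the optimal worst-case number of draws $Q(d,p)$ satisfies

$$\log Q(d,p)\sim\sqrt{\ell\,\log(d^2/\ell)}\qquad\text{when }\log d\ll\ell\ll d^2 .$$

Thus splitting beats every power of $1/p$ in this range, but its cost is not polynomial in $d$ and $\ell$. The lower bound holds for all randomized algorithms, even for affine scores and with no cost to minimize.

Conditioning on the joint failures of several designs restores both properties. We obtain an exact, distribution-free Gamma law at polynomial cost.

Section 2 states these results, and Sect. 3 describes the exact sampler. Section 4 compares the costs, and Sect. 5 returns to watermarking. The Appendix contains the proofs.

## 2 Main Results

A *problem* consists of a compact convex set $\Theta\subset\mathbb R^d$, a continuous convex cost $c$ on $\Theta$, a law $\mu$ on a standard Borel space $\mathcal X$, and a measurable score $\Phi:\Theta\times\mathcal X\to\mathbb R$. Throughout, we assume:

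- **(A1)** $\Phi(\cdot,x)$ is continuous and convex for every $x$.
- **(A2)** $\Phi(\theta,X)$ has a continuous distribution function for every $\theta$.
- **(A3)** Some design $\theta^\circ$ has $V(\theta^\circ)=0$.

After discarding a null set, $\Phi(\theta^\circ,x)\le0$ for all $x$. Put $c^*=\inf\{c(\theta):V(\theta)=0\}$.

A *simple draw* returns an independent sample from $\mathcal L(X\mid\Phi(\theta,X)>L)$, for a chosen $\theta\in\Theta$ and $L\in[-\infty,\infty)$. If the event is null, it reports this instead. A *compound draw* does the same for a finite union of finite intersections of such events. A compound event is a level set of a score $\max_i\min_j(\Phi(\theta_{ij},\cdot)-L_{ij})$, so both operations are instances of the idealized step of [10].

An algorithm knows $\Theta$ and $c$. Each draw $x$ gives it the whole function $\Phi(\cdot,x)$, and it has no other access to $\mu$ and $\Phi$. Only draws are counted.

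For a finite set $S\subset\mathcal X$, let $\theta(S)$ minimize $(c(\theta),\theta)$ lexicographically among the designs with $\Phi(\theta,x)\le0$ for all $x\in S$. Its failure set is

$$F(S)=\{x:\Phi(\theta(S),x)>0\}.$$

When $S$ consists of draws, $c(\theta(S))\le c^*$ almost surely.

We use the following result of [10, Theorem 1]. Take a real score with continuous survival function $\bar F$ and $N\ge1$ i.i.d. particles. At step $m$, let $L_m$ be the smallest score, and replace the corresponding particle by a draw conditioned to have a score above $L_m$. Then

$$\big(-\log\bar F(L_m)\big)_{m\ge1}\ \text{ are the arrival times of a Poisson process of rate }N. \tag{1}$$

### 2.1 Algorithm

Fix an integer $r\ge1$, and define

$$a_k=\binom{d+k}{k},\qquad \gamma_k=\frac{a_r}{a_{r-k+1}},\qquad h=\Big\lceil\log\frac{8a_r}{p}\Big\rceil .$$

In the following procedure, $S$ holds the constraints collected so far and $Z$ is a union of earlier failure sets. The index $k$ measures the accuracy required, and $j$ counts the remaining degrees of freedom.

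**Solve$(k,j,S,Z)$**

1. If $k=0$ or $j=0$, return $S$.
2. Let $S_1=\text{Solve}(k-1,j,S,Z)$ and $R=F(S_1)$.
3. Run the last particle algorithm with one particle on the score $\Phi(\theta(S_1),\cdot)$. If $L_{2h}\le0$, stop all calls and output $\theta(S_1)$.
4. Draw a batch of $\lceil18d^3h\gamma_k\rceil$ points from $\mu(\cdot\mid R)$. Let $Y$ be the set of those outside $Z$.
5. If $Y$ is empty, return $S_1$. Otherwise return $\text{Solve}(k,j-1,S_1\cup Y,Z\cup R)$.

The algorithm calls $\text{Solve}(r,d,\emptyset,\emptyset)$. If this call returns a set $S$, the output is $\theta(S)$.

**Remark** Recursing on a coarser problem and adding violated constraints goes back to Clarkson [8]; see also Chan [6]. The decrease of $j$ is related to the hidden dimension of Matoušek, Sharir and Welzl [11] and to the milestones of Milatz [12]. Here it comes from discarding the draws that fall in $Z$.

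### 2.2 Optimal Cost with Simple Draws

Let $Q(d,p)$ be the least $q$ for which some randomized algorithm has the following property. On every problem in dimension $d$, it makes at most $q$ simple draws and, with probability at least $1/2$, outputs $\hat\theta\in\Theta$ with $V(\hat\theta)\le p$ and $c(\hat\theta)\le c^*$.

**Theorem 1** *Let $d\ge2$ and $\ell=\log(1/p)$.*

*(i) If $\ell/\log d\to\infty$ and $d^2/\ell\to\infty$, then*
$$\log Q(d,p)\sim\sqrt{\ell\log(d^2/\ell)} .$$

*(ii) If $d\to\infty$ and $\ell/d^2$ stays between two positive constants, then $\log Q(d,p)$ is of order $d$.*

*(iii) If $\ell/d^2\to\infty$, with $d$ bounded or not, then*
$$(1-o(1))(d-1)\log\frac{\ell}{d^2}\le\log Q(d,p)\le(1+o(1))(d+2)\log\frac{\ell}{d^2}.$$

The theorem follows from two non-asymptotic bounds.

**Proposition 1** *Suppose that $\prod_{k=1}^r(a_r/a_k)\ge1/p$. Then the algorithm of Sect. 2.1 succeeds with probability at least $5/8$, and*
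$$Q(d,p)\le21\,r\,d^3h\,a_r .$$

**Proposition 2** *Let $d\ge2$, $r\ge1$ and $b_k=\binom{d-1+k}{k}$. If $(r!\,b_r)^2\prod_{k=1}^rb_k<1/p$, then*
$$Q(d,p)\ge(b_r-5)/6 .$$
*This bound already holds for problems with $c=0$ and scores affine in $\theta$.*

**Remarks**

1. Part (i) excludes a cost polynomial in $d$ and $\ell$. Part (iii) also excludes a cost $f(d)\,\ell^{C}$ with $C$ independent of $d$.
2. The hard problems are very ill-conditioned. If the designs that never fail contain a ball of radius $\varepsilon\operatorname{diam}\Theta$, cutting-plane methods need only $O(d\log(1/\varepsilon))$ cuts to locate a feasible design [15]. Theorem 1 concerns guarantees that, like those of [4] and [10], involve no condition number.

### 2.3 An Exact Law with Compound Draws

Fix $N\ge\max(d,2)$. Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$, and put $S_n=\{X_1,\dots,X_n\}$. For a finite subset $S$ of this sample with $|S|\ge N$, let $L(S)\le0$ be the $N$th largest of the scores $\Phi(\theta(S),x)$, $x\in S$. Define

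$$P(S)=\{x\in S:\Phi(\theta(S),x)\ge L(S)\},\qquad G(S)=\{x\notin S:\Phi(\theta(S),x)>L(S)\}.$$

Almost surely, $P(S)$ has exactly $N$ points, as shown in the Appendix. They play the role of the particles.

Let $n_1=N$, and let $n_2<n_3<\cdots$ be the successive values of $n$ at which $P(S_n)$ changes. Set

$$\theta_m=\theta(S_{n_m}),\qquad L_m=L(S_{n_m}),\qquad W_m=\mu\{x:\Phi(\theta_m,x)>L_m\}.$$

Since $L_m\le0$, we have $V(\theta_m)\le W_m$. When $\Theta$ is a single point, the $L_m$ are the levels of the last particle algorithm.

**Theorem 2** *Assume (A1)–(A3), and let $m\ge1$.*

*(a) The variable $-N\log W_m$ has the Gamma law with shape $m$ and rate $1$.*

*(b) Let $\delta\in(0,1)$ and $\kappa=\lceil2m/N+\log(N+1)+2\log(2/\delta)\rceil$. The algorithm of Sect. 3 terminates almost surely, and its output has exactly the law of $(\theta_i,L_i)_{i\le m}$. With probability at least $1-\delta$, it makes at most $CN^7\kappa^8$ compound draws, where $C$ is a universal constant.*

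**Corollary 1** *For every $p\in(0,1)$ and every fixed $\theta\in\Theta$,*
$$\mathbb P\big(V(\theta_m)>p\big)\le\mathbb P\big(\mathrm{Poisson}(N\ell)\ge m\big),\qquad \mathbb P\big(c(\theta_m)>c(\theta)\big)\le\frac{(N-1)\,V(\theta)}{(1-1/N)^m}.$$

**Remarks**

1. Part (a) describes each $W_m$ separately. The failure set moves with the design, so the sequence $(W_m)$ need not decrease.
2. Part (a) is a counterpart of the Beta law of [4], and its proof uses backwards analysis [16]. Part (b) uses Clarkson's reweighting [8], which is close to the boosting in [9]. The new point is that the whole computation can be done exactly on a sample that is never generated and whose size is never known.

## 3 Implementation of the Exact Sampler

### 3.1 Probing a Hidden Sample

View $X_1,X_2,\dots$ as the marks of a rate one Poisson process on $[0,\infty)$. The algorithm stores finitely many *revealed* points in chronological order, without their times or indices. They divide the half-line into gaps. Each gap carries a set $E$ that is known to contain no unrevealed mark of that gap. The last, unbounded gap carries $E=\emptyset$.

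To *probe* a gap with a set $D$ is to ask for its first unrevealed point with mark in $D$. The algorithm draws $x\sim\mu(\cdot\mid D\cup E)$ and proceeds as follows.

- If $x\in E$, it declares that there is no such point and replaces $E$ by $D\cup E$.
- Otherwise it inserts $x$ into the gap. The part before $x$ carries $D\cup E$, and the part after $x$ carries $E$.

**Lemma 1** *Consider any adaptive sequence of probes in which the unbounded gap is probed only with sets of positive measure. The answers have the same joint law as if they were read from the Poisson process.*

A *sweep* probes the bounded gaps from left to right with one set $D$. It finds the first $M$ points of the sample in $D$, up to and including the last revealed point, or all of them if there are fewer. Points revealed earlier count towards $M$.

### 3.2 Pseudo-Code

**Parameters**

The integers $N$ and $m$, together with $K=3N\kappa$ and $M=12N^2K\kappa$.

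**Initialization**

Reveal $S_N$ by probing the unbounded gap $N$ times with $\mathcal X$. Record $(\theta_1,L_1)$.

**Iterations**

For $i=2,\dots,m$, probe the unbounded gap with $G(S_{n_{i-1}})$. This reveals $X_n$ with $n=n_i$. Then perform rounds $k=1,2,\dots$ as follows.

1. Let $D_{k,j}$ be the set of points that lie in at least $j$ of the sets $G_1,\dots,G_{k-1}$. For $j=0,1,\dots$, sweep for the first $M$ points of $S_n\cap D_{k,j}$. Stop at the first $j$ for which there are none.
2. Let $S$ be the set of all revealed points, and put $G_k=G(S)$.
3. Sweep for the first point of $S_n\cap G_k$. If there is none, record $(\theta_i,L_i)=(\theta(S),L(S))$, set $G(S_n)=G_k$, and move to the next $i$.

**Output**

The pairs $(\theta_i,L_i)_{i\le m}$.

Every conditioning set used here differs from a compound event by finitely many points. By (A2), these points have measure zero.

## 4 Complexity and Efficiency

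For $d\ge2$, take $N=d$, $m=\lceil2d\ell\rceil+2$ and $\delta=1/4$ in Theorem 2. Corollary 1 gives $\mathbb P(V(\theta_m)>p)\le e^{d\ell}2^{-m}\le1/4$. Hence $O(d^7(\ell+\log d)^8)$ compound draws accomplish the task that defines $Q(d,p)$. For $p=e^{-d}$ and $d\to\infty$, the three kinds of access compare as follows.

| Access to $\mu$ | Method | Number of draws |
|---|---|---|
| Unconditioned draws | Scenario approach [4] | $e^{(1+o(1))d}$ |
| Simple draws | Best possible algorithm | $e^{(1+o(1))\sqrt{d\log d}}$ |
| Compound draws | Algorithm of Sect. 3 | $O(d^{15})$ |

The second row covers every method that places an optimizer around idealized splitting runs for individual designs. For each design, deciding whether $V(\theta)$ is well above or well below $p$ costs only a polynomial in $\ell$, by (1). The difficulty lies in the number of designs that must be examined.

## 5 Application

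Let $X$ be a standard Gaussian vector of dimension at least $d$, and let $u_1,\dots,u_{d-1}$ be orthonormal keys. A detector is a pair $\theta=(\alpha,q)$, where $\alpha$ is a probability vector and $q\in[0,1]$. Its score is

$$\Phi(\theta,x)=\sum_{i=1}^{d-1}\alpha_i\frac{|x^Tu_i|}{\|x\|}-q .$$

For $d=2$ this is the detector studied in [10]. If $s_i$ is the mean of the $i$th correlation on marked files, minimizing $c(\theta)=q-\sum_i\alpha_is_i$ maximizes the mean detection margin.

Assumption (A1) is clear. Assumption (A2) holds because the vector of correlations has a density, and (A3) holds with $q=1$.

Take $d\le N=100$ and $m=3000$. Corollary 1 and Bernstein's inequality for the Poisson law show that the false alarm probability of $\theta_m$ exceeds $10^{-12}$ with probability less than $10^{-4}$. This remains valid although the weights and the threshold are fitted on the same sample. That hidden sample has mean size about $1.2\times10^{15}$. The cost bound of Theorem 2 is too crude to guarantee a saving at these particular values.

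## 6 Conclusion and Perspectives

For convex design under (A1)–(A3), idealized splitting on one design at a time has superpolynomial worst-case cost. We determined the logarithm of that cost to first order in the two ranges $\log d\ll\ell\ll d^2$ and $1\ll d^2\ll\ell$. Splitting on joint failures has polynomial cost and keeps the Gamma law of the last particle algorithm.

The results count exact conditional draws. They do not include the work needed to produce these draws by Markov chains or to solve the convex programs. For fixed $d$, the exponent of $\ell$ in $Q(d,p)$ is located only between $d-1$ and $d+2$. It also remains open whether a polynomial cost is possible when each conditioning event involves a bounded number of designs.

## Appendix: Proofs

Write $w(S)=(c(\theta(S)),\theta(S))$, ordered lexicographically. The next lemma is standard [3, 11].

**Lemma 2** *Let $S$ and $S'$ be finite.*

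*(a) If $S'\cap F(S)=\emptyset$, then $w(S')\le w(S)$. If $S\subseteq S'$, then $w(S)\le w(S')$, with strict inequality when $S'$ meets $F(S)$.*

*(b) There is $J\subseteq S$ with $|J|\le d$, $\theta(J)=\theta(S)$, and $\Phi(\theta(S),x)=0$ for all $x\in J$.*

*Proof* Part (a) follows from the definitions. For (b), the set $E=\{\theta\in\Theta:(c(\theta),\theta)<w(S)\}$ is convex, and none of its points satisfies all the constraints of $S$. These constraints have the common point $\theta^\circ$. By Helly's theorem, at most $d$ of them already exclude all of $E$.

Let $J$ be a minimal such set, so that $\theta(J)=\theta(S)$. Suppose that some $x\in J$ has a negative score at $\theta(J)$. A small move from $\theta(J)$ towards $\theta(J\setminus\{x\})\in E$ then enters $E$ and satisfies all the constraints of $J$. This is a contradiction. □

**Proof of Proposition 1**

*Number of draws.* There are at most $\binom{r-k+d-j}{r-k}$ calls with parameters $k,j\ge1$. Summing over $j$, there are at most $\binom{d+r-k}{r-k+1}\le a_{r-k+1}$ batches with parameter $k$. Summing the binomial coefficients over $k$, there are fewer than $a_r$ batches in all, and fewer than $a_r$ tests in Step 3. So the batches use at most $19rd^3ha_r$ draws, and the tests at most $2ha_r$. Since $r,d\le a_r\le e^h/8$, the batches use at most $e^{6h}$ draws.

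*The tests.* By (1), the number of nonpositive levels for a design $\theta$ is Poisson with mean $-\log V(\theta)$. It is infinite if $V(\theta)=0$.

- If $V(\theta)>p$, the test stops the algorithm with probability at most $e^{\ell}4^{-h}\le1/(8a_r)$.
- If $V(\theta)<e^{-8h}$, it fails to stop the algorithm with probability at most $4^he^{-4h}\le1/(8a_r)$.

With probability at least $7/8$, neither error ever occurs.

*The batches.* Generate all batches by rejection from one i.i.d. sequence $X_1,X_2,\dots$, read consecutively and independent of the randomness in the tests. Batches with $\mu(R)\ge e^{-8h}$ read at most $e^{14h}$ terms in expectation. With probability at least $7/8$, they read at most $e^{15h}$ terms.

Put $\varepsilon_k=1/(d^2\gamma_k)$. Fix the chronological number of a batch, and a set $I$ of at most $d$ indices not exceeding $e^{15h}$. Write $X_I=\{X_i:i\in I\}$. Condition on $X_I$ and on the history before the batch. Among the later terms with index outside $I$, those that fall in $R$ are i.i.d. with law $\mu(\cdot\mid R)$. The batch contains the first $\lceil18d^3h\gamma_k\rceil-d$ of them. Therefore the implication

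$$\text{the batch misses }F(X_I)\setminus Z\quad\Longrightarrow\quad\mu\big((F(X_I)\cap R)\setminus Z\big)\le\varepsilon_k\,\mu(R) \tag{2}$$

fails with probability at most $e^{1-18dh}$. There are at most $e^{16dh}$ sets $I$. Hence (2) holds for all batches and all $I$, except with probability at most $a_re^{1-2dh}\le1/8$.

Work on the intersection of these three events, which has probability at least $5/8$. If a test stops the algorithm, the output is correct. Suppose that none does. By Lemma 2(b), implication (2) applies to $F(S)$ for every set $S$ that the algorithm forms.

*Degrees of freedom.* Call $(S,Z)$ *$i$-pinned* if every finite $S'\subseteq S\cup Z^c$ with $w(S')\ge w(S)$ has at least $i$ points in $Z$. By Lemma 2(b), no pair is $(d+1)$-pinned.

Suppose that $(S,Z)$ is $i$-pinned and $S\subseteq S_1\subseteq S\cup Z^c$. Let $R=F(S_1)$, and let $Y$ be a nonempty finite subset of $R\setminus Z$. We claim that $(S_1\cup Y,Z\cup R)$ is $(i+1)$-pinned.

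Indeed, take $S'\subseteq S_1\cup Y\cup(Z\cup R)^c$ with $w(S')\ge w(S_1\cup Y)$. Then $S'\subseteq S\cup Z^c$ and $w(S')>w(S_1)\ge w(S)$. So $S'$ has $i$ points in $Z$. These belong to $S\subseteq S_1$, hence not to $R$. By Lemma 2(a), $S'$ also has a point in $R$. This proves the claim.

Every call returns a set $S^*$ with $S\subseteq S^*\subseteq S\cup Z^c$. By the claim, the arguments of every call are $(d-j)$-pinned. When $j=0$, it follows that $F(S)\subseteq Z$, since a point of $F(S)\setminus Z$ would produce a $(d+1)$-pinned pair.

*Accuracy.* Put $v_0=1$ and $v_k=v_{k-1}/\gamma_k$. This sequence is nonincreasing, and $v_r\le p$. We show by induction on $k+j$ that, for every call with $k\ge1$,

$$\mu(Z)\le(d-j)v_{k-1}\quad\Longrightarrow\quad\mu(F(S^*)\setminus Z)\le jv_k/d. \tag{3}$$

The case $j=0$ was just proved. Let $j\ge1$. The call in Step 2 gives $\mu(R\setminus Z)\le v_{k-1}$, by induction if $k\ge2$ and trivially if $k=1$. Thus

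$$\mu(Z\cup R)\le(d-j+1)v_{k-1}\le dv_{k-1}.$$

Next, $\mu(F(S^*)\setminus(Z\cup R))\le(j-1)v_k/d$. This follows by induction if $Y\ne\emptyset$, and from $F(S^*)=R$ otherwise. Finally, $Y\subseteq S^*$, so the batch misses $F(S^*)\setminus Z$. By (2),

$$\mu\big((F(S^*)\cap R)\setminus Z\big)\le\varepsilon_kdv_{k-1}=v_k/d .$$

Adding the two bounds proves (3). For the initial call, it gives $V(\theta(S^*))\le v_r\le p$. □

**The construction for Proposition 2**

We build a long sequence of constraints, each carrying one secret bit. A design that does not match the bits already used can violate a later constraint only if it also violates a much more probable one. Conditional draws then rarely show the later constraint.

For $n,r\ge0$, let $\mathcal T(n,r)$ be the set of nonincreasing sequences of length at most $n$ with entries in $\{1,\dots,r\}$. List them lexicographically, with a prefix before its extensions, and identify them with their positions $0,1,\dots,T$. Here $T=\binom{n+r}{r}-1$, and $0$ is the empty sequence. For $t\ge1$, the *class* $k(t)$ is the last entry, and the *parent* $\pi(t)$ is obtained by deleting it.

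If $n,r\ge1$, the list consists of $\mathcal T(n,r-1)$ followed by the sequences that start with $r$. The latter form a copy of $\mathcal T(n-1,r)$, whose first element is $t^*=(r)$.

**Lemma 3** *Let $B$ be a closed Euclidean ball in $\mathbb R^{n+1}$. There is a finite family $\Gamma$ of affine functions, defining $\Theta=B\cap\bigcap_{\psi\in\Gamma}\{\psi\le0\}$, with the following property. To each $\omega\in\{0,1\}^T$ one can associate open sets $\mathbb R^{n+1}=U_0\supseteq U_1\supseteq\dots\supseteq U_T$ and affine functions $\phi_1,\dots,\phi_T$ such that:*

*(a) $U_t$ and $\phi_t$ depend only on $\omega_1,\dots,\omega_t$, and the two versions of $U_t$ obtained by changing $\omega_t$ are disjoint;*

*(b) at some point of $\partial B\cap U_T$, all the $\phi_t$ and all $\psi\in\Gamma$ are negative;*

*(c) $\Theta\cap\{\phi_t\ge0\}\subseteq U_{\pi(t)}$;*

*(d) $\Theta\cap\{\phi_t\ge0\}\subseteq U_{t-1}\cup\bigcup_{s<t,\ k(s)=k(t)-1}\{\phi_s>0\}$;*

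*(e) $\Theta\subseteq U_T\cup\bigcup_{k(s)=r}\{\phi_s>0\}$.*

*Proof* We use induction on $n+r$. If $n=0$ or $r=0$, then $T=0$ and we take $\Gamma=\emptyset$. Otherwise, apply the lemma for $(n,r-1)$ to $B$. This gives a family $\Gamma^0$ and the objects with index $t<t^*$. Their properties (c) and (d) persist when $\Theta$ is made smaller.

*The sets $U_{t^*}$.* Fix $\omega_1,\dots,\omega_{t^*-1}$. Consider the points of $U_{t^*-1}$ at which $\phi_1,\dots,\phi_{t^*-1}$ and all members of $\Gamma^0$ are negative. They form an open set, which meets $\partial B$ by (b). Since $n\ge1$, it contains two disjoint open sets that both meet $\partial B$. These are the two versions of $U_{t^*}$. The $2^{t^*}$ sets obtained in this way are pairwise disjoint.

*The domain.* Fix one of these sets, $U$. Choose a hyperplane $H$ that cuts off a small cap of $B$ inside $U$. Let $g$ be the signed distance to $H$, oriented so that $B\cap\{g\le0\}\subset U$.

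Apply the lemma for $(n-1,r)$ to the $n$-dimensional ball $B'=B\cap H$. Denote the results by $\Gamma'$, $\Theta'$, $U'_t$ for $t^*\le t\le T$, and $\phi'_t$ for $t^*<t\le T$. Extend the functions and the open sets to $\mathbb R^{n+1}$ through the orthogonal projection onto $H$.

Add to $\Gamma^0$ the function $-g$ and the functions $\psi'-Ag$ for $\psi'\in\Gamma'$. On the compact set $B\setminus U$, the function $g$ is bounded below by a positive constant. We can therefore choose $A$ so that all the added functions are negative there. Doing this for every $U$ defines $\Gamma$ and $\Theta$. For each $U$, we have

$$g\ge0\text{ on }\Theta,\qquad\Theta\cap H\subseteq\Theta'\subset U. \tag{4}$$

*The constraints.* Set

$$\phi_{t^*}=g-\varepsilon,\qquad U_t=U\cap U'_t,\qquad\phi_t=\phi'_t-A_tg\qquad(t>t^*).$$

There are finitely many $\omega$, so the positive constants $A_t$ and $\varepsilon$ can be chosen independently of $\omega$. Then (a) holds.

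As $A_t\uparrow\infty$, the compact sets $\Theta\cap\{\phi_t\ge0\}$ decrease to $\Theta\cap H\cap\{\phi'_t\ge0\}$. By (4) and the induction hypothesis, this limit lies in the open sets on the right of (c) and (d). In (d), only indices $s$ with $t^*<s<t$ are needed. By compactness, both inclusions hold for large finite $A_t$. Choose $A_{t^*+1},\dots,A_T$ in this order.

Similarly, as $\varepsilon\downarrow0$, the compact sets $\Theta\cap\{g\le\varepsilon\}$ decrease to $\Theta\cap H$. This limit lies in the open set $U_T\cup\bigcup_{s>t^*,\,k(s)=r}\{\phi_s>0\}$. Since $k(t^*)=r$, a small $\varepsilon$ gives (e).

For $t=t^*$, property (c) is trivial, and (d) is property (e) for $(n,r-1)$.

*Feasibility.* Let $z\in\partial B'\subset\partial B$ be the point given by (b) for $(n-1,r)$. It lies in $U_T$, and all the $\phi_t$ are negative there. So are the members of $\Gamma^0$, the functions added for the other sets $U$, and the functions $\psi'-Ag$. The only remaining member of $\Gamma$ is $-g$, which vanishes at $z$. A small move along $\partial B$ into $\{g>0\}$ gives (b). □

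**Proof of Proposition 2**

*The problems.* Apply Lemma 3 with $n=d-1$, so that $T=b_r-1$. By (d), the maximum of the $\phi_s$ with $s<t$ and $k(s)=k(t)-1$ is positive on the compact set $\Theta\cap\{\phi_t\ge0\}\setminus U_{t-1}$. Multiply $\phi_1,\phi_2,\dots$ successively by small positive constants so that this maximum exceeds $\phi_t$ there. Then multiply all of them by one large constant. We obtain, for all $\omega$ and all $\theta\in\Theta$,

$$\phi_t(\theta)\ge0,\ \theta\notin U_{t-1}\ \Longrightarrow\ \phi_s(\theta)\ge\phi_t(\theta)+1\ \text{ for some }s<t\text{ of class }k(t)-1, \tag{5}$$

$$\theta\notin U_T\ \Longrightarrow\ \phi_s(\theta)>2\ \text{ for some }s. \tag{6}$$

Put $\rho_1=b_r^{-2}$ and $\rho_k=\rho_{k-1}/(k^2b_k)$ for $2\le k\le r$. The hypothesis gives $\rho_r>p$. A random *label* equals $t\in\{1,\dots,T\}$ with probability $\rho_{k(t)}$, and equals $0$ otherwise. It is nonzero with probability at most $1/b_r$. Put $\phi_0\equiv1$.

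An input is a pair $x=(\phi_t,u)$, where $t$ is a random label and $u$ is independent and uniform on $(0,1)$. Its score is

$$\Phi(\theta,x)=\phi_t(\theta)-1-u .$$

Assumptions (A1) and (A2) hold, and (A3) follows from Lemma 3(b). By (6), every design with $V(\theta)\le p$ lies in $U_T$.

Choose $\omega$ uniformly at random. A draw $(\theta,L)$ is answered by rejection from a fresh i.i.d. sequence of pairs $(t,u)$, whose law does not depend on $\omega$. We describe a referee who uncovers the bits of $\omega$ in order and answers each draw from the uncovered bits. Let $\tau$ be the number of uncovered bits. Her decisions will depend only on those bits and on randomness independent of $\omega$. The other bits therefore remain independent and uniform given her whole history.

*Draws with $L<-1$.* If the first label is $0$, the first pair is accepted and nothing is uncovered. Otherwise the referee uncovers all the bits. The expected increase of $\tau$ is at most $T/b_r\le1$.

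*Draws with $L\ge-1$.* The referee first uncovers bits until $\theta\notin U_\tau$ or $\tau=T$. By Lemma 3(a), this takes at most two bits in expectation. If $\tau=T$, she can answer. Otherwise, $\theta\notin U_s$ for every $s\ge\tau$.

Call a label $s\ge1$ *possible* if $\phi_s(\theta)-1>L$, and *certain* if $\phi_s(\theta)-2\ge L$. A label that is not possible is always rejected. A certain label is possible, and is always accepted.

Let $s>\tau$ be possible. Then $\phi_s(\theta)>0$, so $\pi(s)<\tau$ by Lemma 3(c). By (5), there is a certain label $s'<s$ of class $k(s)-1$. Repeating this step while the index exceeds $\tau$, we reach a certain label in $\{1,\dots,\tau\}$ whose class is less than $k(s)$.

Consequently, if $\{1,\dots,\tau\}$ contains no certain label, then no label beyond $\tau$ is possible. The uncovered bits then determine the answer, including whether the event is null.

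Otherwise, let $s_0\le\tau$ be a certain label of least class. Call $s$ a *suspect* if $\pi(s)<\tau<s$ and $k(s)>k(s_0)$. The referee knows the suspects, and every possible label beyond $\tau$ is one of them. She uncovers the bits up to the largest suspect that occurs before the first occurrence of $s_0$ in the rejection sequence. This determines the answer.

A given suspect of class $k$ occurs before $s_0$ with probability at most

$$\frac{\rho_k}{\rho_{k(s_0)}}\le\frac{\rho_k}{\rho_{k-1}}=\frac1{k^2b_k}.$$

The inequalities $\pi(s)<\tau<s$ force $\pi(s)$ to be a proper prefix of the sequence $\tau$. So for each $i\in\{0,\dots,n-1\}$ there is at most one suspect of class $k$ whose parent has length $i$. For this suspect, the positions $\pi(s),\dots,s-1$ form a copy of $\mathcal T(n-i,k-1)$. Hence

$$s-\tau\le s-\pi(s)=\binom{n-i+k-1}{k-1}.$$

These binomial coefficients have sum at most $\binom{n+k}{k}=b_k$. The suspects thus increase $\tau$ by at most $\sum_{k\ge2}k^{-2}<1$ in expectation.

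*Conclusion.* Each draw increases $\tau$ by at most $3$ in expectation. When the algorithm outputs $\hat\theta$ after at most $q$ draws, let the referee uncover bits until $\hat\theta\notin U_\tau$ or $\tau=T$. Then $\mathbb E\tau\le3q+2$. Success implies $\hat\theta\in U_T$, and hence $\tau=T$. An algorithm that succeeds with probability at least $1/2$ for every $\omega$ must therefore satisfy $T/2\le3q+2$. This is $q\ge(b_r-5)/6$. □

**Proof of Theorem 1**

(i) Put $\lambda=\log(d^2/\ell)$. Then $\lambda\to\infty$ and $\lambda=o(\ell)$. Fix $\alpha>0$ and let $r=\lceil2\alpha\sqrt{\ell/\lambda}\,\rceil$. We have $r\to\infty$, $r=o(d)$ and $\log(d/r)\sim\lambda/2$. For $k\le r$,

$$(d/k)^k\le b_k\le a_k\le(2ed/k)^k .$$

Since $\sum_{k\le r}k\log(r/k)=O(r^2)$, it follows that

$$\log a_r\sim\log b_r\sim\alpha\sqrt{\ell\lambda},\qquad\sum_{k\le r}\log a_k\sim\sum_{k\le r}\log b_k\sim\alpha^2\ell .$$

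Moreover, $r\log a_r\sim2\alpha^2\ell$ and $\log(r!\,b_r)=o(\ell)$. So Proposition 1 eventually applies if $\alpha>1$, and Proposition 2 eventually applies if $\alpha<1$. The factor $21rd^3h$ has logarithm $O(\log d)=O(\lambda+\log\ell)=o(\sqrt{\ell\lambda})$. Letting $\alpha\to1$ proves (i).

For the upper bounds in (ii) and (iii), take $r=2\max(d,\lceil4\ell/d\rceil)$. For $k\le r/2$,

$$\frac{a_r}{a_k}=\prod_{i=1}^d\frac{r+i}{k+i}\ge(4/3)^d .$$

Hence $\prod_k(a_r/a_k)\ge(4/3)^{4\ell}\ge1/p$, and Proposition 1 applies.

(ii) Here $r=O(d)$ and $a_r\le2^{d+r}$, which gives the upper bound. For the lower bound, take instead $r=\lfloor\alpha d\rfloor$ with $\alpha<1$, so that eventually $2^r\le b_r\le4^d$. The logarithm of the product in Proposition 2 is at most $(\alpha\log4+o(1))d^2$. This is less than $\ell$ when $\alpha$ is small.

(iii) Now put $\lambda=\log(\ell/d^2)$. With the above choice of $r$ for the upper bound, $\log a_r\le d\lambda+O(d)$ and $h=O(\ell)$. Thus $\log(21rd^3h)\le2\lambda+O(d)$, which gives the upper bound.

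For the lower bound, take $r=\lfloor\ell/(6d\lambda)\rfloor$. Eventually $\log b_r\le d\lambda$ and $\log r\le d\lambda$. The logarithm of the product in Proposition 2 is then at most $5rd\lambda<\ell$. Finally,

$$\log b_r\ge(d-1)\log(r/d)=(1-o(1))(d-1)\lambda .\qquad\square$$

**Proof of Lemma 1**

Suppose that the probes are performed on the Poisson process itself. We prove by induction that, given the answers so far, two properties hold.

- The bounded gaps have independent exponential lengths, with rate $\mu(E)>0$ for a gap carrying $E$.
- Given these lengths, the unrevealed points form a Poisson process, with intensity $dt\,\mathbf 1_{E^c}\,d\mu$ in a gap carrying $E$.

Both hold initially. Probe with $D$ a gap of length $\xi$ that carries $E$, where $\xi=\infty$ for the last gap. The outcome is decided by a race between $\xi$ and an independent exponential time $\zeta$ of rate $\mu(D\setminus E)$.

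The event $\zeta<\xi$ has probability $\mu(D\setminus E)/\mu(D\cup E)$, and on that event the mark found has law $\mu(\cdot\mid D\setminus E)$. This is exactly what the draw from $\mu(\cdot\mid D\cup E)$ produces.

Whichever time is smaller, $\min(\xi,\zeta)$ is exponential with rate $\mu(D\cup E)$. On $\{\zeta<\xi\}$, the remainder $\xi-\zeta$ is independent of $\zeta$ and has the law of $\xi$. The unexplored points remain Poisson by the strong Markov property. Both properties therefore hold for the updated gaps. □

**Proof of Theorem 2**

*Structure of the particle set.* Fix a set $I$ of at most $d$ indices. By (A2), given $X_I$, the scores $\Phi(\theta(X_I),X_i)$ with $i\notin I$ are almost surely distinct and nonzero. There are countably many $I$. By Lemma 2(b), the following then holds almost surely for every finite subset $S$ of the sample. The scores at $\theta(S)$ vanish on a set $J$ of at most $d$ points with $\theta(J)=\theta(S)$, and they are distinct and negative on $S\setminus J$.

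When $|S|\ge N$, the set $P(S)$ thus has exactly $N$ points and contains $J$. The quantities $\theta$, $L$ and $G$ take the same values at $S$ and at $P(S)$. For $S\subseteq S'$, we have

$$S'\cap G(S)=\emptyset\iff P(S')=P(S)\iff P(S')\subseteq S. \tag{7}$$

Indeed, under the first condition $\theta(S)$ is feasible for $S'$, so the design and its $N$ largest scores do not change. The second condition implies the third. Under the third, $\theta(S)=\theta(S')$ and $L(S)=L(S')$, and all points of $S'\setminus S$ have scores below this level.

Applying (7) to the chain $S\subseteq S\cup P(S')\subseteq S'$ also gives

$$S'\cap G(S)\ne\emptyset\ \Longrightarrow\ P(S')\cap G(S)\ne\emptyset. \tag{8}$$

*Part (a).* For $n>N$, let $I_n$ be the indicator that $P(S_n)\ne P(S_{n-1})$. By (7), this event equals both $\{X_n\in P(S_n)\}$ and $\{X_n\in G(S_{n-1})\}$.

Condition on the unordered set $S_n$ and on $X_{n+1},X_{n+2},\dots$. This determines $I_{n+1},I_{n+2},\dots$, while $X_n$ is uniform on $S_n$. Hence the $I_n$ are independent Bernoulli variables with parameters $N/n$. In particular, every $n_m$ is finite.

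Given the sample up to $n_m$, the waiting time $n_{m+1}-n_m$ is geometric with parameter $W_m$. So for every integer $k\ge0$,

$$\mathbb E\big[(1-W_m)^k\big]=\mathbb P(n_{m+1}-n_m>k).$$

The right side depends only on $N$, $m$ and $k$. A law on $[0,1]$ is determined by its moments, so the law of $W_m$ is the same for all problems. When $\Theta$ is a single point, it is given by (1). This proves (a), and shows that $W_m>0$ almost surely.

*Exactness.* By Lemma 1, we may suppose that the algorithm reads a true i.i.d. sample. By (7), each probe of the unbounded gap finds the next $X_{n_i}$, and a round that stops has found $P(S_{n_i})$. A round that does not stop reveals a new point of the finite set $S_{n_i}$. The algorithm therefore terminates with the required output.

*Size of the hidden sample.* By independence of the $I_n$ and Markov's inequality,

$$\mathbb P(n_m>e^\kappa)\le2^m\prod_{N<n\le e^\kappa}\Big(1-\frac N{2n}\Big)\le2^m\exp\Big(-\frac N2\big(\kappa-\log(N+1)\big)\Big)\le\frac\delta2 .$$

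*Number of rounds.* Put $\varepsilon=1/(3N)$. Fix $n\le e^\kappa$ and condition on the unordered set $S_n$, whose order is then uniform. Choose $k\le K$ subsets $P_1,\dots,P_k$ of $S_n$, each with $N$ points, and an integer $0\le j<k$. Let $D$ be the set of points in at least $j$ of $G(P_1),\dots,G(P_{k-1})$, and let $G=G(P_k)$. The implication

$$\text{the first }M\text{ points of }S_n\cap D\text{ miss }G\quad\Longrightarrow\quad|S_n\cap D\cap G|\le\varepsilon|S_n\cap D| \tag{9}$$

fails with probability at most $e^{-\varepsilon M}=e^{-4NK\kappa}$. There are at most $e^\kappa K^2e^{NK\kappa}$ choices in all, including that of $n$. So (9) holds for all of them, except with probability at most $e^{-\kappa}\le\delta/2$. Assume from now on that this is the case and that $n_m\le e^\kappa$.

Consider one iteration, with hidden sample $S_n$. Let $s_k(x)$ be the number of sets among $G_1,\dots,G_k$ that contain $x$, and put

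$$\Psi_k=\sum_{x\in S_n}2^{s_k(x)} .$$

Since $G_k=G(P(S))$ contains no point of $S$, the conclusion of (9) holds for $G=G_k$ and each $D=D_{k,j}$, for all $k\le K$. The function $2^{s_{k-1}}$ is a nonnegative combination of the indicators of the $D_{k,j}$. It follows that $\Psi_k\le(1+\varepsilon)\Psi_{k-1}$, and so

$$\Psi_k\le ne^{\varepsilon K}\le e^{2\kappa}\qquad(k\le K). \tag{10}$$

By (8), in every round that does not stop, $G_k$ contains one of the $N$ points of $P(S_n)$. After $K$ such rounds we would have $\Psi_K\ge2^{K/N}=8^\kappa>e^{2\kappa}$. Each iteration therefore has at most $K$ rounds.

*Number of draws.* By (10), $s_k\le3\kappa$ on $S_n$, so each round has $O(\kappa)$ sweeps. Since $m\le N\kappa$, there are $O(mK\kappa)=O(N^2\kappa^3)$ sweeps in all. Each reveals at most $M=36N^3\kappa^2$ points, so $O(N^5\kappa^5)$ points are ever revealed. Within a sweep, each probe advances to the next revealed point, old or new. The total number of draws is thus $O(N^7\kappa^8)$. □

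**Proof of Corollary 1**

The first bound follows from $V(\theta_m)\le W_m$ and Theorem 2(a).

If $c(\theta_m)>c(\theta)$, then $\theta$ fails on some $X_i$ with $i\le n_m$. By Wald's identity, this has probability at most $V(\theta)\,\mathbb E n_m$. Theorem 2(a) gives $\mathbb E[1/W_i]=(1-1/N)^{-i}$, and hence

$$\mathbb En_m=N+\sum_{i=1}^{m-1}\Big(1-\frac1N\Big)^{-i}=(N-1)\Big(1-\frac1N\Big)^{-m}.\qquad\square$$
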